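# Depth selects the coding scheme in non-lazy tanh networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coding scheme of a non-lazy Bayesian network has been attributed to its nonlinearity: analog for linear neurons, redundant for sigmoidal ones. We study rigorously what happens below the last hidden layer. We consider tanh networks with any fixed number $L\ge2$ of hidden layers, binary labels, fixed positive temperature and readout variance $1/P$. The number of examples $P$ diverges and the width satisfies $N\ge P$. For well-conditioned data, the top kernel eigenvalue of layer $\ell<L$ is of order $(P\log^2P)^{\ell/L}$. For orthogonal inputs we identify the constant and the codes. The penultimate layer has a two-valued, redundant code. Its large deviations follow an explicit double well whose height per neuron is of order $\log^2P$, against at least order $P$ in the last layer. If $N\ge P\log P$, every earlier layer has an analog code: all limit laws of its rescaled class selectivities are absolutely continuous. One nonlinearity therefore produces different coding schemes at different depths.

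## I. Introduction

A kernel records which features a layer has learned, but not how its neurons share them. Van Meegen and Sompolinsky [1] called this missing information the coding scheme and studied it in the weight posterior of non-lazy networks. They found analog codes for linear neurons, redundant codes for sigmoidal neurons and sparse codes for ReLU neurons.

Their samples from sigmoidal networks with two hidden layers contain a puzzle. Both layers show a redundant code. Yet last-layer neurons keep their codes, while first-layer neurons keep exchanging them. The saddle-point analysis in [1], combined with an empirical observation, gives the lower layers the same structure as the last one. It does not quantify the barriers that distinguish them, and it does not settle what deeper networks do.

Exact posteriors are known for deep linear networks [2–4], and shaped, nearly linear activations are also tractable [5]. For a fixed nonlinearity there are kernel-adaptation equations [6–8], theories of neuron specialization [9–11], and scaling arguments that compare feature-learning patterns across layers [12]. These rely on saddle points, replicas or variational ansätze. Rigorous large-deviation theories keep the data fixed as the width grows [13–15]. Other rigorous results concern information-theoretic limits [16] and learnability [17]. To our knowledge, none of these works proves what the hidden single-neuron statistics of a deep non-lazy nonlinear network are when the data set grows with the width.

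We do so for tanh networks with binary labels, working directly with the finite-width posterior. For well-conditioned data, the learned signal grows geometrically across layers, and only the last layer has class selectivity of order one. For orthogonal inputs, the penultimate layer turns out to be marginal at every depth. Saturation is strong enough there to force a redundant code, but it separates the code's two values by a barrier of order only $\log^2P$. In earlier layers saturation is too weak to discretize the code. We prove this last statement for $N\ge P\log P$, and the others for all $N\ge P$.

We treat the kernels, the penultimate layer and the early layers in turn. The proofs are in the appendices.

## II. Results

### A. Setup

#### 1. Weight posterior

The training inputs $x_\mu\in\mathbb R^{N_0}$ satisfy $|x_\mu|^2=N_0$ and have labels $y_\mu=\pm1$, $\mu=1,\dots,P$. With $\phi=\tanh$, the network is

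$$
z^1=\frac{W^1x}{\sqrt{N_0}},\qquad z^\ell=\frac{W^\ell\phi(z^{\ell-1})}{\sqrt N}\quad(2\le\ell\le L),\qquad f(x)=\frac1N\sum_{i=1}^Na_i\phi(z_i^L).
$$

Under the prior all weights are independent, with $W^\ell_{ij}\sim\mathcal N(0,1)$ and $a_i\sim\mathcal N(0,1/P)$. The posterior $\Pi$ is the prior reweighted by

$$
\exp\Big(-\frac N{2T}\sum_\mu\big(y_\mu-f(x_\mu)\big)^2\Big).
$$

These are the scalings used for sigmoidal networks in [1]. We fix $L\ge2$ and $T>0$, and put $t=1/(1+T)$.

**Scaling limit.** Throughout, $P\to\infty$ along any sequence with $N\ge P$. This includes the proportional limit.

#### 2. Kernels and coding schemes

Let $H_\ell$ be the $N\times P$ matrix of training activations in layer $\ell$. The kernels are $K_\ell=H_\ell^\top H_\ell/N$ and $(K_0)_{\mu\nu}=x_\mu\cdot x_\nu/N_0$. The class selectivity of neuron $j$ is

$$
m_j^\ell=\frac1P\sum_\mu y_\mu(H_\ell)_{j\mu}.
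$$

We write $\langle\cdot\rangle$ for the average over the neurons of a layer, $\|\cdot\|$ for the operator norm and $\xi$ for a standard Gaussian. Define

$$
q_0=1,\qquad q_\ell=\mathbb E\,\phi(\sqrt{q_{\ell-1}}\,\xi)^2,\qquad g_1=\sqrt{q_1},\qquad g_\ell=\mathbb E\,\phi'(\sqrt{q_{\ell-1}}\,\xi)\quad(\ell\ge2),
$$

$$
M=\frac{L-1}{2L}\log P,\qquad \kappa=\Big(\frac{PM^2}{g_1^2\cdots g_{L-1}^2}\Big)^{1/L},\qquad s_\ell=g_1^2\cdots g_\ell^2\,\kappa^\ell. \tag{1}
$$

For $\ell<L$, the coding scheme is the empirical law

$$
\nu_\ell=\frac1N\sum_j\delta_{u_j^\ell},\qquad u_j^\ell=\frac{m_j^\ell}{\sqrt{s_\ell/P}}.
$$

We call it *redundant* if it converges to finitely many atoms, and *analog* if all its limit laws have densities.

### B. Kernels

**Theorem 1 (well-conditioned data).** Suppose that $\|K_0\|\le C_0$, that $y$ lies in the range of $K_0$, and that $y^\top K_0^+y\le C_0P$. There are constants $c,C>0$ such that, for large $P$, with posterior probability at least $1-e^{-N\kappa}$,

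$$
c\kappa^\ell\le\|K_\ell\|\le C\kappa^\ell\qquad(1\le\ell\le L-1).
$$

In the last layer, for all $\eta>0$,

$$
\Pi\big(\langle1-(m^L)^2\rangle\ge\eta\big)\le\exp\big(-\tfrac12t^2\eta NP+CN\kappa\big). \tag{2}
$$

Since $\langle(m^\ell)^2\rangle\le\|K_\ell\|/P$, the mean-square selectivity vanishes in every layer except the last. For orthogonal inputs we can identify the signal that remains. This is the setting of the random classification task in [1]. It also covers any linearly independent inputs after whitening.

**Theorem 2 (orthogonal inputs).** If $K_0=I$, then for $1\le\ell\le L-1$,

$$
s_\ell^{-1}\,\big\|K_\ell-s_\ell\,yy^\top/P\big\|\to0
$$

in posterior probability.

The following heuristic explains (1) and anticipates the next two theorems. Multiplying the label eigenvalue by $g_\ell^2\lambda$ in one layer costs $\lambda/2$ per neuron. The last layer must reach preactivations of size $M$ to saturate. Sharing this task equally among the layers gives $\lambda=\kappa$.

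A neuron of selectivity $m$ loses a fraction of order $m^2$ of its gain to saturation. The resulting cost per neuron in layer $\ell$ is of order

$$
\kappa\,s_\ell/P\asymp M^2\kappa^{\ell+1-L}.
$$

This tends to zero for $\ell\le L-2$. For $\ell=L-1$ the powers of $P$ cancel, whatever the depth.

### C. Penultimate layer

Define the positive constants

$$
c_2=\frac{3q_1^2-\mathbb E\,\phi(\xi)^4}{24\,q_1^3},\qquad
c_L=-\frac{\mathbb E\,\phi'''(\sqrt{q_{L-2}}\,\xi)}{6\,g_{L-1}^3}\quad(L\ge3).
$$

Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

**Theorem 3 (redundant code with a low barrier).** Let $K_0=I$.

(a) In posterior probability, $\mathsf W_2\big(\nu_{L-1},\frac12(\delta_{-1}+\delta_1)\big)\to0$.

(b) For every compactly supported law $\nu$ with second moment one,

$$
\lim_{\eta\downarrow0}\ \lim_{P\to\infty}\ -\frac1{NM^2}\log\Pi\big(\mathsf W_2(\nu_{L-1},\nu)<\eta\big)=c_L\int(u^2-1)^2\,\nu(du).
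$$

The inner limit may be read as either $\liminf$ or $\limsup$.

For example, put a fraction $p$ of the neurons at $u=0$ and the others at $\pm(1-p)^{-1/2}$. The rate is $c_Lp/(1-p)$. For small $p$, each neuron placed between the two codes therefore costs $c_LM^2$. By (2), the corresponding cost in the last layer is at least $(t^2/2-o(1))P$.

### D. Early layers

**Theorem 4 (analog codes).** Let $K_0=I$, $L\ge3$ and $N\ge P\log P$. There is a constant $C_*=C_*(L,T)$ such that, for every $1\le\ell\le L-2$, the bounded-Lipschitz distance from $\nu_\ell$ to the set

$$
\{\nu:\ \mathrm{KL}(\nu\,|\,\mathcal N(0,1))\le C_*\}
$$

tends to zero in posterior probability.

This set is weakly compact, and all its members have densities. No positive fraction of neurons shares a limiting selectivity, so the code is not redundant. There is no atom at zero, so it is not sparse either.

## III. Discussion

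*Coding schemes.* In the setting of Theorem 4, one network contains three regimes. The early layers carry an analog code, the type associated with linear networks in [1]. The penultimate layer carries a redundant code of vanishing amplitude. The last layer saturates. The nonlinearity alone therefore does not determine the coding scheme. The analog regime first appears at three hidden layers, one more than in the samples of [1].

*Permutation symmetry and drift.* Theorem 3 offers an equilibrium explanation of why a redundant code can drift below a frozen one. For $L=2$ the first-layer selectivity is $P^{-1/4}$ up to logarithms, the scale of a critical Curie–Weiss magnet [18]. With $c_2\approx0.15$, the leading-order barrier at $P=500$ is below one, whereas $P/2=250$. These asymptotic values are only indicative at that size.

*Separation across layers.* The geometric growth in Theorems 1 and 2 is a nonlinear counterpart of the kernel formula for linear networks in [1]. It resembles the empirical law of data separation of He and Su [19].

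*Limitations.* Our barriers are free energies per neuron for macroscopic fractions of neurons. We prove nothing about mixing times or test inputs. We expect the early codes to be exactly Gaussian, also when $N\asymp P$, but Theorem 4 does not show this. The proofs use binary labels and the oddness and exponential tails of tanh. They do not cover the nonnegative error-function activation of [1].

## Appendix A: Preliminaries

Constants $c,C>0$ may change from line to line and do not depend on $N$ or $P$. We take $P$ large. Since $\phi$ is odd, replacing $x_\mu$ by $y_\mu x_\mu$ makes all labels equal to one. The inputs then enter only through $K_0$, so we reuse the letter $x$.

Put $\hat y=(1,\dots,1)/\sqrt P$. A bar denotes an average over inputs. Under the prior, given the lower layers, the rows of the preactivation matrix $Z_\ell$ are i.i.d. $\mathcal N(0,K_{\ell-1})$. The symbol $\mathbb E$ refers to the prior and to any auxiliary Gaussians.

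### 1. Readout

Let $\mathcal L$ be $e^{NPt/2}$ times the likelihood averaged over $a$. For an event $\mathcal A$ concerning the hidden layers, put $\mathcal Z(\mathcal A)=\mathbb E[\mathcal L;\mathcal A]$ and $\mathcal Z=\mathbb E\mathcal L$. Then $\Pi(\mathcal A)=\mathcal Z(\mathcal A)/\mathcal Z$. With $w_\mu=1-\langle(H_L)_{\cdot\mu}\rangle$,

$$
\exp\Big(-\frac1{2T}-Nt^2\sum_\mu\Big(w_\mu+\frac{w_\mu^2}{2T}\Big)\Big)\le\mathcal L\le\exp\Big(-\frac{NPt^2}2\langle1-(m^L)^2\rangle\Big)\le1. \tag{A1}
$$

The lower bound is the Gibbs variational inequality with trial law $a_i\sim\mathcal N(t,1/P)$. For the upper bound, use $-(1-f)^2/2T\le Tt^2/2-t(1-f)$ and integrate over $a$.

### 2. Smoothed activation

Let $\phi_q(x)=\mathbb E\,\phi(x+\sqrt q\,\xi)$ and $Q(x,q)=\mathbb E\,\phi(x+\sqrt q\,\xi)^2$. Gaussian smoothing preserves the class of odd functions that are nonnegative on $[0,\infty)$. This class contains $-\phi''$, $\phi''+2\phi=2\phi^3$ and $(\phi^2)'$.

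Hence $\phi_q$ is concave on $[0,\infty)$, and $Q$ increases with $|x|$. For $x\ge0$ we also have $\partial_q\phi_q=\phi_q''/2\in[-\phi_q,0]$, which gives

$$
|\phi_{q'}(x)|\le e^{(q-q')_+}|\phi_q(x)|. \tag{A2}
$$

Next, $Q(x,q)=Q(0,q)+Q_2(q)x^2+O(x^4)$. Here $Q_2(q)=\partial_qQ(0,q)$ is Lipschitz on $[0,1]$ with values in $[c,1]$. Therefore, for $q,q'\in[0,1]$,

$$
Q(x,q')\ge Q(0,q)+Q_2(q)x^2-C(q-q')_+-C\min(x^2,x^4). \tag{A3}
$$

For small $|x|$ and $q'>q$, the increase of $Q(0,\cdot)$ absorbs the change in $Q_2$. For $|x|$ bounded away from zero the inequality is trivial.

### 3. First-layer activation

Let $h=\phi(\xi)$ and $\psi(a)=\log\mathbb E e^{ah}$. The variable $h^2-q_1\xi^2$ has mean zero. As $|\xi|$ increases it changes sign once, from positive to negative. Consequently $\mathbb E\,G(h^2)<\mathbb E\,G(q_1\xi^2)$ for strictly convex $G$.

Taking $G(v)=v^2$ and $G(v)=\cosh(a\sqrt v)$ gives $\mathbb Eh^4<3q_1^2$ and $\psi(a)<q_1a^2/2$ for $a\ne0$. This is the sharp sub-Gaussian property used for Wigner matrices in [20]. Chebyshev's association inequality in $|h|$ and Hoeffding's lemma give, for $\eta\ge0$,

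$$
\mathbb E\,e^{ah+\eta(q_1-h^2)}\le e^{\psi(a)+\eta^2/8}\le e^{q_1a^2/2+\eta^2/8}. \tag{A4}
$$

The Legendre transform $I$ of $\psi$ satisfies $I(m)>m^2/2q_1$ for $m\ne0$, and $I(m)=m^2/2q_1+c_2m^4/q_1+O(m^6)$.

### 4. Random matrices

Call a random vector $Y$ $\sigma^2$-sub-Gaussian if $\mathbb Ee^{v\cdot Y}\le e^{\sigma^2|v|^2/2}$ for all $v$. If $z$ is Gaussian with covariance $B$, then $\phi(z)-\mathbb E\phi(z)$ is $\|B\|$-sub-Gaussian by Gaussian concentration.

**Lemma 1.** There is a universal $C_1$ with the following property. Let the $N\times P$ matrix $E$ have independent $\sigma^2$-sub-Gaussian rows, and let $\Lambda\ge C_1\sigma^2$. Put

$$
n=\max_{r\ge1}\max_V\Big(\frac{\|EV\|_F^2}N-\frac{\Lambda(r-1)}2\Big),
$$

where $V$ ranges over $P\times r$ matrices with orthonormal columns. Then $\|E\|^2\le Nn$ and $\mathbb E\,e^{Nn/(16\sigma^2)}\le e^{C_1N}$.

*Proof.* The first claim is the case $r=1$. The operator-norm unit ball of $P\times r$ matrices has a $\frac12$-net of size $5^{Pr}$. The maximum of $\|EV\|_F$ on the ball is at most twice its maximum on the net. For fixed $V$ in the ball, Gaussian linearization gives $\mathbb E\,e^{\|EV\|_F^2/(4\sigma^2)}\le2^{Nr/2}$. Sum over the net and over $r$, using $P\le N$. ∎

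## Appendix B: Proof of Theorem 1

We first show that

$$
\mathcal Z\ge e^{-CN\kappa}. \tag{B1}
$$

Let $\kappa'$ be a large constant multiple of $\kappa$. Shift every entry of $Z_1$ by $\sqrt{\kappa'/P}$, and every entry of $W^2,\dots,W^L$ by $\sqrt{\kappa'/N}$. By the assumption on $y$, the shifted law has relative entropy at most $CN\kappa'$ with respect to the prior.

Fix an input. Let $\alpha_\ell$ be its mean activation in layer $\ell$, and put $\alpha_0=P^{-1/2}$. Given layer $\ell-1$, its preactivations in layer $\ell$ are i.i.d. Gaussian with mean $\sqrt{\kappa'}\alpha_{\ell-1}$ and variance at most one. Hoeffding's inequality gives, inductively,

$$
\alpha_\ell\ge c\min(\sqrt{\kappa'}\alpha_{\ell-1},1)
$$

outside probability $Ce^{-c\kappa}$. With probability $1-o(1)$, all inputs thus satisfy $\sqrt{\kappa'}\alpha_{L-1}\ge\log P$.

Since $1-\phi(z)\le2e^{-2z}$, the event $\sum_\mu w_\mu\le1$ has shifted probability at least $1/2$. By the entropy inequality its prior probability is at least $e^{-CN\kappa}$. Now (A1) gives (B1), and then (2).

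Call an event *negligible* if its posterior probability is at most $Ce^{-2N\kappa}$. By (A1) and (B1), this holds whenever its prior probability is at most $e^{-C'N\kappa}$ with $C'$ large enough.

Given the lower layers, the rows of $H_\ell$ are centered and $\|K_{\ell-1}\|$-sub-Gaussian. Lemma 1 and Gaussian concentration give, outside a negligible event,

$$
\|K_\ell\|\le C\kappa\|K_{\ell-1}\|,\qquad \|Z_L\|_F^2\le C\big(NP+N\kappa\|K_{L-1}\|\big).
$$

By (2) and Jensen's inequality, outside another negligible event the average of $\operatorname{sech}^2$ over the entries of $Z_L$ is at most $C\kappa/P$. At least half of these entries then have modulus at least $c\log P$. Hence $\|K_{L-1}\|\ge cP\log^2P/\kappa\ge c\kappa^{L-1}$. Applying the recursion forward and backward proves the theorem. ∎

## Appendix C: Upper bound on the posterior weight

From now on $K_0=I$.

### 1. Parameters

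Write $g=g_{L-1}$. For $L\ge3$ put $\chi(v)=\phi_{q_{L-2}}(\sqrt v)^2/g^2$. This function is increasing, concave and 1-Lipschitz, because $\phi_q(x)/x$ and $\phi_q'(x)$ decrease for $x>0$. For $L=2$, let $\chi$ be the inverse of $v\mapsto2I(\sqrt{q_1v})$. In both cases

$$
\chi(v)=v-\beta v^2+O(v^3),\qquad \beta=2g^2c_L>0.
$$

Let $U_b(u)=\min\{(u^2-1)^2,b\}$. For fixed $b\ge1$, as $\tau\to0$, uniformly in $u$,

$$
\chi(\tau u^2)\le\chi(\tau)+\tau\chi'(\tau)(u^2-1)-(\beta-o(1))\tau^2U_b(u). \tag{C1}
$$

For $\tau u^2$ below a small constant this is Taylor's theorem. Above that constant, use $\chi(v)\le(1-c)v$. When $L=2$, the same argument gives the reverse inequality for $\chi^{-1}$, with a plus sign in the last term.

We now adjust the parameters in (1). Given $\kappa$, keep $s_\ell$ for $\ell\le L-2$, with $s_0=1$, and set

$$
\tau_*=\kappa s_{L-2}/P,\qquad s_{L-1}=Pg^2\chi(\tau_*),\qquad M^2=\kappa s_{L-1}/P.
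$$

Put $q_*=q_1$ if $L=2$, and $q_*=q_{L-1}+Q_2(q_{L-2})\tau_*-s_{L-1}/P$ otherwise. Choose $\kappa$ to solve

$$
\frac\kappa{2M}=2t^2P\,e^{2q_*-2M}. \tag{C2}
$$

At $1\pm\eta$ times the value in (1), the two sides are ordered oppositely for large $P$. So there is a solution that changes $\kappa$, $M$ and $s_\ell$ only by factors $1+o(1)$. This does not affect the theorems. We will use

$$
\kappa^L\asymp PM^2,\qquad \kappa\beta\tau_*=2c_LM^2+o(1),\qquad \mathcal E:=\frac{L\kappa}2+\frac\kappa{2M}+\frac12\log M.
$$

### 2. Signal and noise

We split each kernel into a spike and a bounded bulk; a related splitting appears in [17]. Fix a large constant $\Lambda_1$ and let $\Lambda_\ell=C_1e^{2L}\Lambda_{\ell-1}$. Starting from $D_1=I$, define for $\ell<L$

$$
S_\ell'=(D_\ell K_\ell D_\ell-\Lambda_\ell)_+,\qquad S_\ell=D_\ell^{-1}S_\ell'D_\ell^{-1},\qquad B_\ell=K_\ell-S_\ell,
$$

$$
\delta^\ell_\mu=\big(q_\ell-(B_\ell)_{\mu\mu}\big)_+,\qquad D_{\ell+1}=D_\ell\operatorname{diag}(e^{-\delta^\ell_\mu}),\qquad F_\ell=\tfrac12\big(\|S'_\ell\|+\operatorname{tr}S'_\ell\big).
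$$

Both $S_\ell$ and $B_\ell$ are positive semidefinite, and $\|B_\ell\|\le e^{2L}\Lambda_\ell$. The weights $D_\ell$ discount inputs whose noise variance is too small. Let $v_\ell$ be a top unit eigenvector of $D_\ell K_\ell D_\ell$.

For $\ell\ge2$, realize $Z_\ell$ as a signal $X_\ell$ with rows $\mathcal N(0,S_{\ell-1})$, plus independent noise with rows $\mathcal N(0,B_{\ell-1})$. The rows $x_j'$ of $X_\ell'=X_\ell D_{\ell-1}$ have covariance $S'_{\ell-1}$. Let $\gamma_j^\ell$ be the standardized coordinate of $x_j'$ along $v_{\ell-1}$. Let $F_{\ell-1}R_j^\ell$ be the squared norm of the remainder. (If $S'_{\ell-1}=0$, take a fresh Gaussian and $R_j^\ell=0$.) Then

$$
|x_j'|^2\le F_{\ell-1}\big((\gamma_j^\ell)^2+R_j^\ell\big).
$$

Given the lower layers, $R_j^\ell$ is independent of $\gamma_j^\ell$. It is a weighted sum of squared standard Gaussians, with weights at most $2/3$ and total weight at most $2$. Thus $\mathbb E\,e^{0.7R_j^\ell}\le C$.

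For $2\le\ell<L$, write $H_\ell D_\ell=\Phi_\ell+E_\ell$, where $\Phi_\ell$ is the conditional mean given $X_\ell$ and the lower layers. Each entry of $\Phi_\ell$ has the sign of $x'_{j\mu}$. By (A2) and concavity,

$$
|(\Phi_\ell)_{j\mu}|\le|\phi_{q_{\ell-1}}(x'_{j\mu})|\le g_\ell|x'_{j\mu}|. \tag{C3}
$$

Let $n_\ell$ be the variable of Lemma 1 for $E_\ell$ and $\Lambda_\ell$. Then

$$
\sqrt{F_\ell}\le\|\Phi_\ell\|_F/\sqrt N+\sqrt{n_\ell}. \tag{C4}
$$

Indeed, drop the index $\ell$ and let $V$ contain the $r-1$ eigenvectors other than $v$ with eigenvalue above $\Lambda$. Then

$$
NF\le|(\Phi+E)v|^2+\|\Phi V\|_F^2+\|EV\|_F^2-\tfrac12N\Lambda(r-1)\le\|\Phi\|_F^2+2\|\Phi\|_F\sqrt{Nn}+Nn.
$$

Let $d_\ell$ be the input average of the positive part of $\mathbb E'(K_\ell)_{\mu\mu}-(K_\ell)_{\mu\mu}$. Here $\mathbb E'$ is the same conditional mean, or the prior mean if $\ell=1$. For $\ell\ge2$, Appendix A gives $\mathbb E'(K_\ell)_{\mu\mu}\ge Q(0,(B_{\ell-1})_{\mu\mu})\ge q_\ell-\delta_\mu^{\ell-1}$. Hence, with $\delta^0=0$,

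$$
\bar\delta^\ell\le\bar\delta^{\ell-1}+d_\ell+CF_\ell/P. \tag{C5}
$$

Finally, put $\theta=1-1/\kappa$. Let $v^\circ$ be the point nearest to $v_1$ in a fixed $P^{-1}$-net of the sphere, of size at most $(3P)^P$. Define $\gamma^1=\sqrt{\theta/q_1}\,H_1v^\circ+\xi^\circ$, where $\xi^\circ$ is an independent standard Gaussian vector.

### 3. Exponential moments

**Lemma 2.** For a small constant $c$ and any $\lambda\ge0$, let

$$
\mathcal X_\lambda=\frac{\theta F_1}{2q_1}+\sum_{\ell=2}^{L-1}\Big(\frac\theta2\langle(\gamma^\ell)^2\rangle+0.7\langle R^\ell\rangle+cn_\ell\Big)+\lambda\sum_{\ell=1}^{L-1}d_\ell.
$$

For every function $G\ge0$ and independent standard Gaussian vectors $\xi^\ell\in\mathbb R^N$,

$$
\mathbb E\big[e^{N\mathcal X_\lambda}G(\gamma^1,\dots,\gamma^{L-1})\big]\le e^{C(N+P\log P+N\lambda^2/P)}\,\kappa^{N(L-1)/2}\,\mathbb E\,G(\sqrt\kappa\,\xi^1,\dots,\sqrt\kappa\,\xi^{L-1}).
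$$

*Proof.* Integrate the layers from the top. A sum of positive parts is a maximum over the $2^P$ subsets $J$ of inputs. For $\ell\ge2$, Gaussian concentration in each row therefore gives $\mathbb E'e^{2N\lambda d_\ell}\le2^Pe^{CN\lambda^2/P}$. Combine this with Lemma 1 by Cauchy–Schwarz. Integrating $R^\ell$ costs $e^{CN}$. Finally, $e^{\theta\gamma^2/2}$ times the standard Gaussian density equals $\sqrt\kappa$ times the $\mathcal N(0,\kappa)$ density.

For the first layer, eigenvalue interlacing gives

$$
\theta F_1\le\frac{\theta|H_1v^\circ|^2}N+1+\max_{r\ge0}\max_V\Big(\frac{2\|H_1V\|_F^2}{3N}-\frac{\Lambda_1r}2\Big).
$$

Here $V$ runs over a $\frac18$-net, of size at most $17^{Pr}$, of the $P\times r$ matrices with $\|V\|\le1$ and columns orthogonal to $v^\circ$. Replace the choices of $v^\circ,r,V,J$ by sums.

In each term, Gaussian linearization and the Cameron–Martin formula replace

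$$
\exp\Big(\frac{\theta|H_1v^\circ|^2}{2q_1}+\frac{\|H_1V\|_F^2}{3q_1}\Big)G(\gamma^1,\dots)
$$

by $e^{\operatorname{tr}A^\top H_1}G(\gamma,\dots)$. Here $A=(\sqrt\theta\,\gamma v^{\circ\top}+\sqrt{2/3}\,\Gamma V^\top)/\sqrt{q_1}$, and $\gamma,\Gamma$ are independent standard Gaussian arrays.

By (A4), integrating $H_1$ together with the factor belonging to $J$ gives at most $\exp(\theta|\gamma|^2/2+\|\Gamma\|_F^2/3+N\lambda^2/8P)$. Integrating $\Gamma$ gives $3^{Nr/2}$. For large $\Lambda_1$, the factor $e^{-N\Lambda_1r/4q_1}$ makes the sum over $r$ and $V$ bounded. ∎

### 4. Last layer

Let $\mathcal W$ be the prior mean of $\mathcal L$ given the layers below $L$. Let $\Delta$ be the input average of $(q_*-(B_{L-1})_{\mu\mu})_+$.

**Lemma 3.** Fix $C_3>1$. If $\hat y^\top S_{L-1}\hat y\le\rho s_{L-1}$ with $\rho\in[1/C_3,C_3]$, then

$$
\frac1N\log\mathcal W\le-\frac\kappa2-\frac\kappa{2M}-\frac12\log M+\frac\kappa2\log\rho+\frac{4\kappa\Delta}M+C.
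$$

*Proof.* Let $\omega(z)=\frac{t^2}2\operatorname{sech}^2(z_+)$. By (A1), Jensen's inequality and the symmetry $z\mapsto-z$,

$$
\mathcal W^{1/N}\le2\,\mathbb E\exp\Big(-\sum_\mu\omega(z_\mu)\Big).
$$

Here $z=x+\zeta$, with independent $x\sim\mathcal N(0,S_{L-1})$ and $\zeta\sim\mathcal N(0,B)$, and $B=B_{L-1}$. We may assume that all $|x_\mu|$ and $|z_\mu|$ are at most $\kappa^{2/3}$. The complement has probability at most $4Pe^{-\kappa^{4/3}/2}$.

*A tangent bound.* Let $G\ge0$ be nonincreasing, with $G(x)\ge Y-C'Y^2$, where $Y=ke^{-2x}$ and $k\asymp1$. For $x\ge-\kappa^{2/3}$ and $0<\varepsilon\le C\kappa/(PM)$,

$$
G(x)\ge\varepsilon\big(1+\log(Y/\varepsilon)\big)-C\varepsilon^2. \tag{C6}
$$

For $Y\le10\varepsilon$, use $Y\ge\varepsilon(1+\log(Y/\varepsilon))$. For $10\varepsilon\le Y\le1/(2C')$, use $G\ge Y/2$. For larger $Y$, monotonicity gives $G\ge1/(4C')$, while the right side tends to zero because $\varepsilon\kappa^{2/3}\to0$.

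*Decoupling.* We use Theorem 1(i) of [21]. If $\zeta\sim\mathcal N(0,B)$ and $B\preceq\operatorname{diag}(p_\mu B_{\mu\mu})$, then for all $f_\mu\ge0$,

$$
\mathbb E\prod_\mu f_\mu(\zeta_\mu)\le\prod_\mu\big(\mathbb E f_\mu(\zeta_\mu)^{p_\mu}\big)^{1/p_\mu}.
$$

Take $p_\mu=e^{2L}\Lambda_{L-1}/B_{\mu\mu}$; coordinates of variance zero simply factor out. Note that $2t^2(e^{-2z}-2e^{-4z})\le\omega(z)\le2t^2e^{-2z}$.

If $B_{\mu\mu}\ge q_*/2$, then $p_\mu\le C$. In this case (C6) applies to $-p_\mu^{-1}\log\mathbb E\,e^{-p_\mu\omega(x+\zeta_\mu)}$ with $k=2t^2e^{2B_{\mu\mu}}$. Otherwise, apply (C6) to $\omega$ itself with $k=2t^2$ before decoupling. Integrating the resulting linear exponent costs a factor $e^{C\varepsilon^2}$.

Write $P\varepsilon=r\kappa/2M$ with $0<r\le r_0:=4(2+\log C_3)$. Use (C2) and $P\varepsilon^2\le C$, and optimize over $r$. The expectation over $\zeta$ is then at most

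$$
C\exp\Big(-\frac\kappa{2M}\Omega(d)\Big),\qquad d=\bar x+2\Delta-M,\qquad \Omega(d)=\sup_{0<r\le r_0}r(1-\log r-2d).
$$

*Integration over $\bar x$.* This bound increases with $\bar x$. At the cost of a factor two, we may take $\bar x\sim\mathcal N(0,\rho M^2/\kappa)$. The region $\bar x\le M/2$ contributes at most $Ce^{-r_0\kappa/4}$, which is small enough. For $\bar x>M/2$, the inequality $v\ge1+\log v$ gives

$$
\frac{\kappa\bar x^2}{2\rho M^2}+\frac\kappa{2M}\Omega(d)\ge\frac\kappa2(1-\log\rho)+\frac\kappa{2M}-\frac{4\kappa\Delta}M+\frac\kappa{2M}\mathcal J(d),
$$

where $\mathcal J(d)=2M\log(1+d/M)+\Omega(d)-1$.

We have $\mathcal J(0)=0$ and $\mathcal J'(d)=2/(1+d/M)-2\min(e^{-2d},r_0)$. This derivative is at least $2d/(1+d)^2$ for $d>0$, and at most $-c\min(|d|,1)$ for $-M/2<d<0$. Hence $\mathcal J(d)\ge c\log(1+d^2)$ and $\int e^{-\kappa\mathcal J/2M}\le C\sqrt{M/\kappa}$. The Gaussian normalization is at most $C\sqrt\kappa/M$. The product is at most $CM^{-1/2}$. ∎

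### 5. Combining the layers

Lemma 2 with $\lambda=\sqrt{\kappa P}$ gives $\mathcal X_\lambda\le C\kappa$ outside a negligible event. Combine this with (C3), (C4), Theorem 1, and Lemma 3 with $\rho=1/C_3$ small. We obtain an event $\mathcal G$, determined below layer $L$ and with negligible complement, on which

$$
F_\ell\asymp\kappa^\ell,\qquad n_\ell\le C\kappa,\qquad d_\ell\le C\sqrt{\kappa/P},\qquad \hat y^\top S_{L-1}\hat y\asymp s_{L-1}.
$$

On $\mathcal G$, (C5) gives

$$
\bar\delta^\ell\le\sum_{k\le\ell}d_k+C\kappa^\ell/P,\qquad \Delta\le\sum_{k<L}d_k+CM^2/\kappa. \tag{C7}
$$

Assume $L\ge3$ for the rest of this appendix. Factor $\hat y^\top S_{L-1}\hat y/s_{L-1}=\rho_1\cdots\rho_L$, where

$$
\rho_1=\frac{F_1}{s_1},\qquad \rho_\ell=\frac{F_\ell/s_\ell}{F_{\ell-1}/s_{\ell-1}}\quad(2\le\ell<L),\qquad \rho_L=\frac{\hat y^\top S_{L-1}\hat y}{F_{L-1}}.
$$

On $\mathcal G$ all factors lie in $[1/C,C]$. We have $\kappa\rho_1=F_1/q_1$ and

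$$
\rho_L\le|D_{L-1}^{-1}\hat y|^2\le1+C\sum_kd_k+C/\kappa.
$$

For $2\le\ell\le L-2$, (C3) and (C4) give

$$
\kappa\rho_\ell\le\langle(\gamma^\ell)^2\rangle+\langle R^\ell\rangle+C\sqrt{n_\ell}. \tag{C8}
$$

In layer $L-1$ we keep the nonlinearity and drop the layer index. Let $\tau=\kappa F_{L-2}/P=\tau_*\rho_1\cdots\rho_{L-2}$. Since $\chi$ is concave and 1-Lipschitz, (C3) and (C4) give

$$
\rho_{L-1}\frac{\chi(\tau_*)}{\tau_*}=\frac{F_{L-1}}{g^2P\tau}\le\frac{\langle\chi(\tau\gamma^2/\kappa)\rangle}\tau+\frac{\langle R\rangle+C\sqrt n}\kappa.
$$

Insert (C1), subtract $\chi(\tau_*)/\tau_*$, and divide by $\chi'(\tau)=1-O(\tau_*)$. This yields

$$
\kappa\rho_{L-1}\le\langle\gamma^2\rangle+1.1\langle R\rangle+C\sqrt n-(2c_L-o(1))M^2\langle U_b(\gamma/\sqrt\kappa)\rangle+CM^2\sum_{\ell<L}|\rho_\ell-1|. \tag{C9}
$$

Let $G_\ell\ge0$ be the right side minus the left side of (C8) or (C9). Put

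$$
\mathcal Y=\kappa\sum_{\ell=1}^L(\rho_\ell-1)^2+\sum_{\ell=2}^{L-1}\big(\langle R^\ell\rangle+G_\ell\big).
$$

In Lemma 3, use $\frac\kappa2\log\rho_\ell\le\frac\theta2\kappa\rho_\ell-\frac\kappa2-c\kappa(\rho_\ell-1)^2+C$. The quadratic terms absorb the last term of (C9), because $M^4/\kappa\to0$. Also $C\sqrt n\le cn+C'$. We conclude that on $\mathcal G$,

$$
\frac1N\log\mathcal W\le-\mathcal E+\mathcal X_{C\kappa}-c\mathcal Y-(c_L-o(1))M^2\langle U_b(\gamma^{L-1}/\sqrt\kappa)\rangle+\frac{4\kappa\Delta}M+C. \tag{C10}
$$

## Appendix D: Lower bound on the posterior weight

**Lemma 4.** (i) Let $L\ge2$. Let $\hat u\in\mathbb R^N$ have $\langle\hat u^2\rangle=1$ and entries bounded by a fixed constant. Then

$$
\frac1N\log\mathcal Z\big(\langle\hat u\,u^{L-1}\rangle\ge1-\kappa^{-1/2}\big)\ge-\mathcal E-c_LM^2\big(\langle\hat u^4\rangle-1\big)-CM.
$$

(ii) If $L\ge3$, then

$$
\frac1N\log\mathcal Z\ge-\mathcal E+\frac{L-1}2\log\kappa-\log M-C\Big(1+\frac{P\log P}N\Big).
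$$

*Proof.* Fix $\hat u^1$ with bounded entries and $\langle(\hat u^1)^2\rangle=1$. For $2\le\ell\le L$, define

$$
\zeta^\ell=W^\ell\hat u^{\ell-1}/\sqrt N,\qquad \hat u^\ell=\sqrt N\zeta^\ell/|\zeta^\ell|.
$$

The $\zeta^\ell$ are independent standard Gaussian vectors. Given all of them, the restrictions of the $W^\ell$ to $(\hat u^{\ell-1})^\perp$ remain independent and standard Gaussian. Call $\zeta=(\zeta^\ell)$ *admissible* if

$$
\kappa\le\langle(\zeta^\ell)^2\rangle\le\kappa+1,\qquad |\zeta_j^\ell|\le C\sqrt\kappa,\qquad \langle\zeta^L\rangle\ge\sqrt\kappa,\qquad |\zeta_j^L-\sqrt\kappa|\le M^{-1/2}.
$$

Condition on an admissible $\zeta$. Put $A_\ell=\sqrt{s_\ell/P}$ and $e_4=\langle(\hat u^{L-1})^4\rangle-1$.

*A single input.* Let $h^\ell$ be its activation vector. Put $\alpha_\ell=\langle\hat u^\ell h^\ell\rangle$ and $\sigma_\ell^2=\langle(h^\ell)^2\rangle-\alpha_\ell^2$. Given $h^\ell$, the next preactivations are independent with laws $\mathcal N(\zeta_j^{\ell+1}\alpha_\ell,\sigma_\ell^2)$.

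Tilt the first layer by $\exp(\lambda\sum_j\hat u_j^1h_j^1)$, with $\lambda=O(A_1)$ chosen so that $\alpha_1$ has mean $A_1$. By the Berry–Esseen and Hoeffding inequalities, the event

$$
|\alpha_1/A_1-1|\le1/\kappa,\qquad |\sigma_1^2-q_1|\le C\big(\kappa/P+\sqrt{\log P/N}\big)
$$

has tilted probability at least $c\kappa^{-1/2}$. Its prior probability is therefore at least

$$
c\kappa^{-1/2}\exp\big(-N\langle I(A_1\hat u^1)\rangle-CN/P\big).
$$

By the expansion of $I$, the quantity $P\langle I(A_1\hat u^1)\rangle$ equals $\kappa/2+O(1)$ for $L\ge3$, and $\kappa/2+c_2M^2e_4+O(1)$ for $L=2$. The error in $\sigma_1^2$ is $O(1/\kappa)$ and $O(M^2/\kappa)$, respectively.

In each later layer, $\alpha_\ell$ and $\langle(h^\ell)^2\rangle$ are within $C/\sqrt N$ of their conditional means with probability at least $1/2$. For $2\le\ell<L$ we have $N^{-1/2}\le CA_\ell/\kappa$. Taylor expansion then gives, for $2\le\ell\le L-2$,

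$$
\alpha_\ell=A_\ell(1+O(1/\kappa)),\qquad \sigma_\ell^2=q_\ell+O(1/\kappa).
$$

For $L\ge3$ it also gives

$$
\alpha_{L-1}=A_{L-1}\big(1-\tfrac12\beta\tau_*e_4+O(1/\kappa)\big),\qquad \sigma_{L-1}^2=q_*+O(1/\kappa).
$$

In the last layer, admissibility and $1-\phi(z)\le2e^{-2z}$ bound the conditional mean of $w=1-\langle h^L\rangle$ by

$$
2\exp\big(-2\sqrt\kappa\,\alpha_{L-1}+2\sigma_{L-1}^2\big)(1+CM/\kappa).
$$

Its standard deviation is at most $C\kappa/(PM\sqrt N)\le C/P$. Use $\sqrt\kappa A_{L-1}=M$ and (C2). With conditional probability at least $1/2$,

$$
Pt^2\Big(w+\frac{w^2}{2T}\Big)\le\frac\kappa{2M}+\begin{cases}c_LM^2e_4+C,&L\ge3,\\ CM,&L=2.\end{cases}
$$

Let $\Psi(W^2,\dots,W^L)$ be the mean, over this input's first-layer preactivations, of $e^{-Nt^2(w+w^2/2T)}$ restricted to all the events above. We have shown that

$$
\mathbb E[\Psi\,|\,\zeta]\ge c\kappa^{-1/2}\exp\Big(-\frac NP\Big[\frac\kappa2+\frac\kappa{2M}+c_LM^2e_4+C+CM\mathbf 1_{L=2}\Big]\Big). \tag{D1}
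$$

This remains true if we also require $W^2$ to have norm at most $3\sqrt N$ on $(\hat u^1)^\perp$. That requirement fails with probability at most $e^{-N/2}$.

*All inputs.* Given $W^2,\dots,W^L$, the $P$ orthogonal inputs propagate independently. By (A1) and Jensen's inequality, any set of admissible $\zeta$ contributes to $\mathcal Z$ at least $e^{-1/2T}$ times the Gaussian integral, over that set, of the $P$-th power of (D1). The density of each admissible $\zeta^\ell$ is at least $e^{-N(\kappa/2+C)}$. It remains to estimate volumes.

For $\zeta^L$, take the cube with sides $\sqrt\kappa\pm M^{-1/2}$. By symmetry and Chebyshev's inequality, a third of it satisfies $0\le\langle\zeta^L\rangle-\sqrt\kappa\le1/(4\sqrt\kappa)$, and that part is admissible. Its volume is at least $(cM^{-1/2})^N$.

For $2\le\ell<L$, take a cube whose side is an interval in $[0,2\sqrt\kappa]$ with uniform second moment $\kappa+\frac12$. Since $\kappa^2/N\to0$ for $L\ge3$, half of the cube is admissible. An interval starting at zero gives volume at least $(c\sqrt\kappa)^N$. We use this choice for $\ell\le L-2$.

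*Proof of (i).* For $L=2$, take $\hat u^1=\hat u$. For $L\ge3$, take $\hat u^1=(1,\dots,1)$ and restrict $\zeta^{L-1}$ to the cube of side $1/\kappa$ centered at $\sqrt{\kappa+1/2}\,\hat u$. On the counted event every input satisfies $\langle\hat u\,h^{L-1}\rangle\ge A_{L-1}(1-\kappa^{-1/2})$. Averaging over inputs gives the event in (i). All remaining factors cost at most $e^{CNM}$.

*Proof of (ii).* For $\zeta^{L-1}$, use an interval of length $\sqrt\kappa/M$. The volume is at least $(c\sqrt\kappa/M)^N$, and $M^2e_4\le C$.

One more factor $(c\sqrt\kappa)^N$ comes from varying $\hat u^1$. Take a maximal $20\sqrt{N/\kappa}$-separated subset of $\{u\in[0,2]^N:\langle u^2\rangle=1\}$. Balls of radius $21\sqrt{N/\kappa}$ around its points cover $\{u\in[0,2]^N:1\le\langle u^2\rangle\le1+1/\kappa\}$. That shell has volume at least $c^N$, so the subset has at least $(c\sqrt\kappa)^N$ points.

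The events attached to different points are disjoint. Indeed, suppose that $W^2$ belongs to two of them, and let $\vartheta\le\pi/2$ be the angle between the points. Apply $W^2$ to the unit vector in their plane orthogonal to the second point. This gives $\sqrt{N\kappa}\sin\vartheta-3\sqrt N\le3\sqrt N$, which contradicts the separation. Summing over the points proves (ii). ∎

## Appendix E: Proofs of Theorems 2–4

### 1. Kernels for $L\ge3$

Insert (C7) into (C10). Apply Lemma 2, noting that $\kappa^2\le P$, and divide by the bound of Lemma 4(i) with $\hat u=(1,\dots,1)$. This gives

$$
\mathbb E_\Pi\Big[\mathbf 1_{\mathcal G}\exp\Big(cN\mathcal Y+(c_L-o(1))NM^2\langle U_b(\gamma^{L-1}/\sqrt\kappa)\rangle\Big)\Big]\le e^{CNM}. \tag{E1}
$$

Let $\mathcal R=\mathcal G\cap\{\mathcal Y\le\sqrt\kappa,\ \langle(\xi^\circ)^2\rangle\le\sqrt\kappa\}$. Then $\Pi(\mathcal R^c)\le e^{-cN\sqrt\kappa}$. We work on $\mathcal R$ and write $\approx$ for equality up to relative error $O(P^{-c})$.

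The bound on $\mathcal Y$ gives $\rho_\ell\approx1$, so $F_\ell\approx s_\ell$. For $2\le\ell<L$ it also gives $\langle R^\ell\rangle\le\sqrt\kappa$ and $\langle(\gamma^\ell)^2\rangle\le\kappa(1+P^{-c})$. By (C3) and (C4),

$$
Ns_\ell(1-P^{-c})\le\|\Phi_\ell\|_F^2\le g_\ell^2\|X_\ell'\|_F^2=Ng_\ell^2\big(\|S_{\ell-1}'\|\langle(\gamma^\ell)^2\rangle+F_{\ell-1}\langle R^\ell\rangle\big)\le Ns_\ell(1+P^{-c}). \tag{E2}
$$

Near-equality forces $\langle(\gamma^\ell)^2\rangle\approx\kappa$ and $\|S'_{\ell-1}\|\approx F_{\ell-1}$. By the definition of $F$, it follows that $S'_{\ell-1}\approx s_{\ell-1}v_{\ell-1}v_{\ell-1}^\top$ in trace norm.

By (C3) and the agreement of signs, $\|g_\ell X'_\ell-\Phi_\ell\|_F^2\le g_\ell^2\|X'_\ell\|_F^2-\|\Phi_\ell\|_F^2$. Also $\|E_\ell\|^2\le CN\kappa$. Hence, in operator norm,

$$
H_\ell D_\ell\approx\sqrt{s_\ell/\kappa}\ \gamma^\ell v_{\ell-1}^\top,\qquad\text{so}\qquad v_\ell\approx\pm v_{\ell-1}.
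$$

By (C7), $D_\ell^{-1}\hat y\approx\hat y$. Therefore $\rho_L\approx1$ implies $S'_{L-1}\approx s_{L-1}\hat y\hat y^\top$ in trace norm. So every $v_\ell\approx\pm\hat y$. Since $u^\ell=H_\ell\hat y/\sqrt{s_\ell}$, we obtain for all $\ell<L$

$$
S_\ell\approx s_\ell\hat y\hat y^\top\ \text{ in trace norm},\qquad u^\ell\approx\pm\gamma^\ell/\sqrt\kappa\ \text{ in mean square},\qquad \langle(u^\ell)^2\rangle\approx1. \tag{E3}
$$

The sign is common to the whole layer. For $\ell=1$, the second relation follows from the definition of $\gamma^1$. Since $\|B_\ell\|\le C$, Theorem 2 follows.

### 2. Kernels for $L=2$

Write $u=u^1$. On $\mathcal G$, apply Lemma 3 with $\rho=\hat y^\top K_1\hat y/s_1=\langle u^2\rangle$. The version of (C1) for $\chi^{-1}$ gives

$$
P\langle I(m^1)\rangle\ge\frac{\kappa\rho}2-CM^2|\rho-1|+(c_2-o(1))M^2\langle U_b(u)\rangle.
$$

Together with (C7), this yields

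$$
\frac1N\log\mathcal W\le-\mathcal E+\theta P\langle I(m^1)\rangle+\frac{4\kappa}Md_1-c\kappa(\rho-1)^2-(c_2-o(1))M^2\langle U_b(u)\rangle+CM.
$$

Expand $d_1$ as a maximum over subsets $J$, and put $\eta=4\kappa/(MP)$, so that $P\eta^2\le C$. Weight the prior of one row by $\exp(\eta\sum_{\mu\in J}(q_1-h_\mu^2))$. By (A4) and Chernoff's bound, the event $PI(m)\ge r$ has weighted mass at most $Ce^{-r}$. Hence

$$
\mathbb E\exp\big(N\theta P\langle I(m^1)\rangle+4N\kappa d_1/M\big)\le(C\kappa)^N.
$$

By Lemma 4(i), (E1) holds with $u$ in place of $\gamma^{L-1}/\sqrt\kappa$ and with $\mathcal Y=\kappa(\langle u^2\rangle-1)^2$. Define $\mathcal R=\mathcal G\cap\{\mathcal Y\le\sqrt\kappa\}$. Again $\Pi(\mathcal R^c)\le e^{-cN\sqrt\kappa}$.

Now apply Lemma 3 with $\rho=F_1/s_1$ instead. Since $\kappa\rho=F_1/q_1+O(M^2)$,

$$
\frac1N\log\mathcal W\le-\mathcal E+\mathcal X_{4\kappa/M}-c\kappa(F_1/s_1-1)^2+CM^2.
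$$

Lemmas 2 and 4(i) give $F_1/s_1\to1$ in posterior probability. We already know that $\hat y^\top K_1\hat y/s_1\to1$. So $\operatorname{tr}S_1$ and $\hat y^\top S_1\hat y$ are both $(1+o(1))s_1$. This proves Theorem 2 for $L=2$. ∎

### 3. Proof of Theorem 3

Write $u=u^{L-1}$. Since $U_b$ is Lipschitz, the previous two subsections give, for every $L\ge2$ and fixed $b$,

$$
\mathbb E_\Pi\big[\mathbf 1_{\mathcal R}\,e^{c_LNM^2\langle U_b(u)\rangle}\big]\le e^{o(NM^2)}. \tag{E4}
$$

On $\mathcal R$ we have $\langle u^2\rangle\to1$. Also $\sqrt\kappa/M^2\to\infty$, so $\mathcal R^c$ does not contribute at speed $NM^2$.

(a) By (E4), $\langle U_1(u)\rangle\to0$ in posterior probability. Together with the convergence of second moments, this gives $\langle(|u|-1)^2\rangle\to0$. Negating the incoming and outgoing weights of one neuron preserves the posterior and flips only its own $u_j$. Given $|u|$, the signs are therefore independent and fair. This proves (a).

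(b) Choose $b$ so that $U_b(u)=(u^2-1)^2$ on the support of $\nu$. If $\mathsf W_2(\nu_{L-1},\nu)<\eta$, then $\langle U_b(u)\rangle\ge\int(u^2-1)^2d\nu-C\eta$. The upper bound on the probability follows from (E4).

For the lower bound, let $\hat u$ consist of quantiles of $\nu$, rescaled so that $\langle\hat u^2\rangle=1$. On the intersection of $\mathcal R$ with the event of Lemma 4(i), we have $\langle(u-\hat u)^2\rangle\to0$. The bounds that led to (E1) also give $\mathcal Z\le2\mathcal Z(\mathcal G)\le e^{-N\mathcal E+CNM}$. Divide Lemma 4(i) by this bound and use $\langle\hat u^4\rangle-1\to\int(u^2-1)^2d\nu$. ∎

### 4. Proof of Theorem 4

We reduce the error in (E1) from $O(NM)$ to $O(N)$. The main step is to show that, on $\mathcal R$,

$$
\Delta\le CM/\kappa. \tag{E5}
$$

Let $x_{j\mu}$ be the entries of $X_{L-1}$. By (A3) and the definition of $q_*$,

$$
\Delta\le d_{L-1}+C\bar\delta^{L-2}+\frac CP\sum_\mu\Big(\big|\langle x_{\cdot\mu}^2\rangle-\tau_*\big|+\big\langle\min(x_{\cdot\mu}^2,x_{\cdot\mu}^4)\big\rangle+\Big|(S_{L-1})_{\mu\mu}-\frac{s_{L-1}}P\Big|\Big).
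$$

The first two terms are at most $C\sqrt{\kappa/P}+C/\kappa$. This is at most $CM/\kappa$, because $\kappa^3\le CPM^2$ for $L\ge3$.

Each of the three remaining averages is $O(\tau_*P^{-c})=o(1/\kappa)$:

- For the first, $X_{L-1}\approx\pm\sqrt{s_{L-2}}\,\gamma^{L-1}\hat y^\top$ in Frobenius norm.
- For the second, $\min(x^2,x^4)\le C\big(g^2x'^2-\phi_{q_{L-2}}(x')^2\big)$, where $x'$ is the corresponding entry of $X'_{L-1}$. Now apply (C3) and (E2).
- For the third, use the trace-norm estimate in (E3).

This proves (E5).

On $\mathcal R$, the term $4\kappa\Delta/M$ in (C10) is thus bounded. Let $\ell\le L-2$, and let $\mathcal A\subset\mathbb R^N$ be measurable. Apply Lemma 2 with

$$
G=\mathbf 1\{\gamma^\ell/\sqrt\kappa\in\mathcal A\}\exp\big(-cNM^2\langle U_1(\gamma^{L-1}/\sqrt\kappa)\rangle\big).
$$

We have $\mathbb E\,e^{-cM^2U_1(\xi)}\le C/M$. After division by Lemma 4(ii), all powers of $\kappa$ and $M$ cancel. Since $P\log P\le N$,

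$$
\Pi\big(\mathcal R\cap\{\gamma^\ell/\sqrt\kappa\in\mathcal A\}\big)\le e^{CN}\,\mathbb P(\xi^\ell\in\mathcal A). \tag{E6}
$$

Take $C_*=C+1$, with $C$ from (E6). Let $\mathcal A$ consist of the vectors whose empirical law is at bounded-Lipschitz distance at least $\eta$ from the set in Theorem 4. Sanov's theorem gives $\mathbb P(\xi^\ell\in\mathcal A)\le e^{-N(C_*-o(1))}$, so the right side of (E6) tends to zero. The set in Theorem 4 is invariant under reflection. Hence (E3) transfers the conclusion from $\gamma^\ell/\sqrt\kappa$ to $u^\ell$. ∎

## References

[1] A. van Meegen and H. Sompolinsky, Nat. Commun. **16**, 3354 (2025), arXiv:2406.16689.

[2] Q. Li and H. Sompolinsky, Phys. Rev. X **11**, 031059 (2021).

[3] B. Hanin and A. Zlokapa, Proc. Natl. Acad. Sci. USA **120**, e2301345120 (2023).

[4] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, and P. Rotondo, J. Mach. Learn. Res. **26** (2025), arXiv:2406.03260.

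[5] B. Hanin and T. Jiang, arXiv:2605.30860 (2026).

[6] I. Seroussi, G. Naveh, and Z. Ringel, Nat. Commun. **14**, 908 (2023).

[7] K. Fischer, J. Lindner, D. Dahmen, Z. Ringel, M. Krämer, and M. Helias, ICML (2024), arXiv:2405.10761.

[8] C. Lauditi, B. Bordelon, and C. Pehlevan, ICML (2025), arXiv:2502.07998.

[9] N. Rubin, I. Seroussi, and Z. Ringel, ICLR (2024), arXiv:2310.03789.

[10] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, and R. Skerk, Phys. Rev. X **16**, 031014 (2026).

[11] P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, and P. Rotondo, arXiv:2612.35680 (2026).

[12] N. Rubin, O. Davidovich, and Z. Ringel, arXiv:2512.04165 (2025).

[13] Q. Vogel, arXiv:2405.16958 (2024).

[14] L. Andreis, F. Bassetti, and C. Hirsch, Electron. J. Probab. **31** (2026), arXiv:2505.08062.

[15] K. Papagiannouli, D. Trevisan, and G. P. Zitto, arXiv:2602.22925 (2026).

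[16] F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier, COLT (2025), arXiv:2505.03577.

[17] D. Vaintrob and K. Hänni, arXiv:2607.05735 (2026).

[18] R. S. Ellis and C. M. Newman, Z. Wahrsch. Verw. Gebiete **44**, 117 (1978).

[19] H. He and W. J. Su, Proc. Natl. Acad. Sci. USA **120**, e2221704120 (2023).

[20] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[21] W.-K. Chen, N. Dafnis, and G. Paouris, Adv. Math. **280**, 643 (2015), arXiv:1306.2410.
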